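\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\G{\mathcal{G}}
\def\H{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title[A critical order for the fractional cable equation]{The Critical Order for a Single Crossover of Step Responses in the Time Fractional Cable Equation on Dendritic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plots of the time fractional cable equation suggest that lowering the order makes a signal rise earlier and settle later. We find the largest interval of orders on which this holds for every morphology. Let $\alpha_c=0.6457\ldots$ be the root of $\tan\pi\alpha=-\pi\alpha$ in $(1/2,1)$. On every finite passive tree with spatially constant order, and for any input and recording sites, the step responses of two different orders in $(0,\alpha_c]$ cross exactly once, whatever their time constants. The bound cannot be increased: above it, nearby orders can give three crossings on one cylinder attached to a soma. On a known tree, two samples taken at arbitrary times therefore determine both the time constant and an order in $(0,\alpha_c]$. For the uniform semi-infinite cable, at positive distance from the input, any two orders in $(0,1]$ give exactly one crossing of the step responses and exactly two of the impulse responses.
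\end{abstract}

\maketitle

\section*{Introduction}

Below the firing threshold, the potential $V(X,T)$ across the membrane of a dendrite is governed by the cable equation. Diffusion in spiny dendrites is anomalous, with an exponent that decreases as the density of spines grows, see Santamaria et al. (2006) \cite{Santamaria}. This led Henry et al. (2008) \cite{Henry} to fractional cable models, and to the suggestion that spines may both offset the delay of a synaptic potential and prolong it. Vitali, Castellani and Mainardi (2017) \cite{VCM} studied the model
\begin{equation}\label{uniform}
\frac{\partial^2V}{\partial X^2}-\frac{\partial^\alpha V}{\partial T^\alpha}-V=0\,,\qquad 0<\alpha\le1\,,
\end{equation}
with a Caputo derivative. Using the Laplace Transform (LT) and the Efros theorem, they solved it on $X>0$ for a voltage imposed at $X=0$ (the Signalling Problem) and for a current injected there. From their plots they observed that a lower order gives a response that arrives sooner and lasts longer, so that the curves of different orders cross over.

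If there is exactly one crossover, the effect of the order on signalling has a simple description: a lower order reaches every low threshold sooner and every high threshold later. We ask whether this is true, and whether it remains true on a real dendrite, which is branched, tapered and attached to a soma.

By a \emph{tree} we mean a metric tree with finitely many edges of finite length, on which
\begin{equation}\label{tree}
\frac{\partial}{\partial X}\Big(\frac1{r_i(X)}\frac{\partial V}{\partial X}\Big)-c_m(X)\,\kappa^\alpha\frac{\partial^\alpha V}{\partial T^\alpha}-\frac{V}{r_m(X)}=0\,.
\end{equation}
The coefficients $r_i,c_m,r_m$ are measurable and lie between positive constants. The order $\alpha$ and the time constant $\kappa>0$ do not depend on $X$. The potential is continuous and the currents balance at every vertex, free ends included. Any vertex may carry a lumped compartment, such as a soma or a spine head, which draws a current $C\kappa^\alpha\partial_T^\alpha V+GV$ with $C,G\ge0$.

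The tree starts at rest. A unit step of current or of voltage is applied at a point $X_0$, and the potential is recorded at a point $X_1$, with $X_1\ne X_0$ for a voltage step. The recording has the form $\H_\alpha(T/\kappa)$. We shall see that $\H_\alpha$ increases strictly on $(0,\infty)$ and that its range does not depend on $\alpha$. For a threshold $h$ in this range, the \emph{latency} $T_\alpha(h)$ is defined by $\H_\alpha(T_\alpha(h))=h$. Let
\begin{equation}\label{crit}
\alpha_c=0.6457\ldots\quad\text{be the root in $(1/2,1)$ of}\quad \tan\pi\alpha=-\pi\alpha\,.
\end{equation}

\begin{theorem}\label{main}
{\rm(i)} Let $0<\alpha<\beta\le\alpha_c$. For every tree, either input and any sites, the ratio $T_\alpha(h)/T_\beta(h)$ increases strictly with $h$, from $0$ to $\infty$. Hence for all $\kappa_1,\kappa_2>0$ there is a time $T^*>0$ such that
\[
\H_\alpha(T/\kappa_1)-\H_\beta(T/\kappa_2)
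\]
is positive for $0<T<T^*$ and negative for $T>T^*$.

{\rm(ii)} Let $\alpha_c<\alpha<1$. There is a tree, made of one uniform cylinder and a soma, with the following property. For every $\beta>\alpha$ close enough to $\alpha$ there is $\kappa>0$ such that, for a current step injected and recorded at the tip, $\H_\alpha(T)-\H_\beta(T/\kappa)$ changes sign at least three times.
\end{theorem}

Two responses with the same order and different time constants never meet. So the theorem also answers an identification question.

\begin{corollary}
On a known tree, the values of a step response at any two distinct positive times determine $(\alpha,\kappa)\in(0,\alpha_c]\times(0,\infty)$. This statement is false if $\alpha_c$ is replaced by a larger number.
\end{corollary}

The uniform cable has no critical order, which explains why none appears in the plots of \cite{VCM}. Write $\G_\alpha=\partial_T\H_\alpha$ for the Green function, that is, the impulse response.

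\begin{theorem}\label{unif}
Consider Eq.\eqref{uniform} on the half-line, with voltage or current input at $0$ and recording at a fixed $X>0$. Let $0<\alpha<\beta\le1$ and $\kappa_1,\kappa_2>0$. Then the conclusions of Theorem \ref{main}{\rm(i)} hold. Moreover
\[
\kappa_1^{-1}\G_\alpha(T/\kappa_1)-\kappa_2^{-1}\G_\beta(T/\kappa_2)
\]
has exactly two zeros in $(0,\infty)$. It is negative between them and positive before and after.
\end{theorem}

The closest rigorous comparisons that we know concern probability laws. Kanter (1975) \cite{Kanter} counted the crossings of two rescaled copies of one symmetric stable density. Simon (2014) \cite{Simon14} compared powers of positive stable variables of different indices in the stochastic and convex orders. Simon (2015) \cite{Simon15} and Kwa\'snicki (2020) \cite{Kwasnicki} counted the zeros of the derivatives of a single density by pairing the zeros and poles of its transform. We borrow this pairing in Lemmas \ref{positive} and \ref{descartes}, and Kanter's representation in Lemma \ref{slope}.

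On the recovery of the order we refer to the survey by Li et al. (2019) \cite{LLY}. Available results use, for instance, the limits $T\to0$ and $T\to\infty$, see Hatano et al. (2013) \cite{Hatano}; late observations, see Alimov and Ashurov (2020) \cite{Alimov} and Tokmagambetov (2026) \cite{Tok}; or a whole time interval, in which case the medium may be unknown, see Ashurov and Yamamoto (2026) \cite{AY}. In the Corollary the two times are arbitrary and the time constant is unknown. We know of no earlier theorem on crossovers for trees, and of no earlier appearance of $\alpha_c$ in this setting.

The proof of Theorem \ref{main}(i) writes the transfer function as $\Phi=\Phi(0)e^{-\Psi}$. The effect of a change of order is governed by the product $\Psi'\Phi$. We treat the factor $\Psi'$ by Mellin Transform, where $\alpha_c$ comes from the discriminant of a quadratic polynomial. We then insert the factor $\Phi$ one pole at a time.

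\section*{The step response of a tree via Laplace Transform}

We write $f\div\widetilde f$ for a function and its LT. Since $\alpha$ enters the transformed equations only through $s^\alpha$,
\begin{equation}\label{step}
\H_\alpha(T)\div\Phi(s^\alpha)/s\,,
\end{equation}
where $\Phi(\lambda)$ is the transfer function of the tree for $\alpha=\kappa=1$. We call a function $\Phi$ \emph{admissible} if $0<\Phi(0)<\infty$ and $\Phi=\Phi(0)e^{-\Psi}$, where
\begin{equation}\label{CBF}
\Psi(\lambda)=d\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+\mu}\,\sigma(d\mu)
\end{equation}
is finite and not identically zero, with $d\ge0$ and $\sigma\ge0$. In other words $\Psi$ is a nonzero complete Bernstein function vanishing at $0$.

We use the following facts from Schilling et al. (2012) \cite[Chapters 6 and 7]{SSV}. Complete Bernstein functions form a convex cone, closed under composition and pointwise limits. They have nonnegative imaginary part in the upper half-plane. A nonzero $Y$ belongs to the cone if and only if $1/Y$ is a Stieltjes function, and then $\lambda/Y(\lambda)$ belongs to it too. Composing with $\log(1+\lambda)$, we see that $\log(Y/Y(0))$ is in the cone when $Y(0)>0$. So every bounded nonconstant Stieltjes function is admissible.

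The next lemma is the version for trees of a known property of diffusion hitting times, see Kent (1982) \cite{Kent}.

\begin{lemma}\label{adm}
The transfer function of a tree is admissible.
\end{lemma}
\begin{proof}
The input impedance of a tree at a point $\xi$ has the eigenfunction expansion $\sum_j\phi_j(\xi)^2/(\lambda+\mu_j)$, with $\mu_j>0$. It is a bounded nonconstant Stieltjes function.

For $\xi$ on the path from $X_0$ to $X_1$, not a vertex, let $Y_\xi(\lambda)$ be the reciprocal of the input impedance of the part of the tree beyond $\xi$. This is a nonconstant complete Bernstein function. By the Dirichlet principle with a constant test function, it is $O(1+\lambda)$ uniformly in $\xi$. The current through $\xi$ is $-r_i^{-1}\partial_\xi\widetilde V=Y_\xi\widetilde V$. Hence
\[
\frac{\widetilde V(X_1)}{\widetilde V(X_0)}=\exp\Big(-\int_{X_0}^{X_1}r_i(\xi)Y_\xi(\lambda)\,d\xi\Big)\,.
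\]
For a voltage input this is $\Phi$. For a current input it is multiplied by the input impedance of the whole tree at $X_0$, which is admissible.
\end{proof}

We shall prove Theorem \ref{main}(i) for every admissible $\Phi$. Let $0<\alpha<1$, and let $R(\lambda)=\int_{[0,\infty)}e^{-\lambda\tau}\rho(d\tau)$ be a nonzero completely monotone function. Define
\begin{equation}\label{KN}
K(t)\div s^{\alpha-1}R(s^\alpha)\,,\qquad N(t)\div-s^{\alpha-1}R(s^\alpha)\log s\,,
\end{equation}
and set
\[
v=N/K\,,\qquad u_c=N-cK\quad(c\in\mathbb R)\,.
\]
Let $M_\alpha$ be the $M$-Wright function, see Mainardi (2010) \cite[Appendix F]{Mainardi}. The pair $t^{-\alpha}M_\alpha(\tau t^{-\alpha})\div s^{\alpha-1}e^{-\tau s^\alpha}$ gives, as in \cite{VCM},
\begin{equation}\label{efros}
K(t)=\int_{[0,\infty)} t^{-\alpha}M_\alpha(\tau t^{-\alpha})\,\rho(d\tau)>0\,.
\end{equation}

The transforms \eqref{step} and \eqref{KN} can be inverted along the rays $s=1+re^{\pm i\vartheta}$, where $\pi/2<\vartheta<\min(\pi,\pi/(2\alpha))$. On these rays $\operatorname{Re}s^\alpha\ge\delta>0$, so $|R(s^\alpha)|\le R(\delta)$. It follows that $\H_\alpha$, $K$ and $N$ are analytic in $t>0$ and smooth in $(\alpha,t)$, and that $K$ and $N$ are integrable at $0$. By Vitali's theorem and dominated convergence we also have
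\begin{equation}\label{cont}
R_n\to R\ \text{ pointwise on }(0,\infty)\quad\Longrightarrow\quad v_n\to v\ \text{ pointwise}.
\end{equation}

For $R=-\Phi'$, differentiation of Eq.\eqref{step} gives
\begin{equation}\label{sens}
T\,\partial_T\H_\alpha=\alpha K\,,\qquad\partial_\alpha\H_\alpha=N\,.
\end{equation}
In particular $\H_\alpha$ increases strictly, from $\Phi(\infty)$ to $\Phi(0)$. We write $v_\alpha$ for $v$ when the order varies.

\begin{lemma}\label{reduce}
Let $R=-\Phi'$ and $0<\alpha<\beta<1$. If $v_a$ is nondecreasing for every $a\in(\alpha,\beta)$, then the conclusions of Theorem \ref{main}{\rm(i)} hold.
\end{lemma}
\begin{proof}
By Eq.\eqref{KN}, $v_a$ is not constant. Being analytic, it increases strictly. Eq.\eqref{sens} gives $\partial_a\log T_a(h)=-v_a(T_a(h))/a$, so
\[
\log\frac{T_\alpha(h)}{T_\beta(h)}=\int_\alpha^\beta v_a(T_a(h))\,\frac{da}a
\]
increases strictly with $h$. The LT of $\H_\alpha(T/\kappa_1)-\H_\beta(T/\kappa_2)$ vanishes at the point $s>0$ where $(\kappa_1s)^\alpha=(\kappa_2s)^\beta$. So this difference has a zero, and the ratio of latencies takes the value $\kappa_2/\kappa_1$, which is arbitrary. The response of order $\alpha$ reaches all lower thresholds first and all higher ones last.
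\end{proof}

\section*{Sums of double poles via Mellin Transform}

Let $\psi=\Gamma'/\Gamma$ and
\begin{equation}\label{Delta}
\Delta=\psi(1+\alpha)-\psi(1-\alpha)=\frac{1-\pi\alpha\cot\pi\alpha}{\alpha}\,.
\end{equation}
Since $x\cot x$ decreases on $(0,\pi)$,
\begin{equation}\label{disc}
\alpha\le\alpha_c\quad\Longleftrightarrow\quad\alpha\Delta\le2\,.
\end{equation}
In this section and the next we fix $0<\alpha\le\alpha_c$, and we note that $\alpha_c<13/20<2/3$. Put
\[
\varepsilon^*=\begin{cases}\infty\,,&\alpha\le1/2\,,\\ 1/(2\alpha-1)\,,&\alpha>1/2\,,\end{cases}
\qquad\qquad\ell=\psi(1-\alpha)+\varepsilon^*\,.
\]
Then $\Delta\le2/\alpha<\varepsilon^*$. Our induction carries a second property along with the monotonicity of $v$. We call $R$ \emph{good} if
\begin{itemize}
\item[(a)] $v$ is nondecreasing on $(0,\infty)$;
\item[(b)] for every real $c$, the function $t^{1-\alpha}\max(u_c(t),0)$ is nondecreasing on $0<t<e^{c+\ell}$.
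\end{itemize}

We begin with $R(\lambda)=(\lambda+\mu)^{-2}$, $\mu>0$. For $Q$ of polynomial growth on the imaginary axis, set
\begin{equation}\label{bracket}
\langle Q\rangle=\frac1{2\pi i\,\alpha\mu}\int_{-i\infty}^{i\infty}\frac{\Gamma(1+p/\alpha)\,\Gamma(1-p/\alpha)}{\Gamma(1+p)}\,Q(p)\,\mu^{p/\alpha}\,t^p\,dp\,.
\end{equation}
The integrand decays exponentially. We have
\[
\frac{\lambda\mu}{(\lambda+\mu)^2}=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\Gamma(1+z)\Gamma(1-z)\Big(\frac\mu\lambda\Big)^z dz\,,
\qquad\frac{t^p}{\Gamma(1+p)}\div s^{-1-p}\,.
\]
These formulas, and the derivative of the second with respect to $p$, give
\begin{equation}\label{KNmellin}
K=\langle1\rangle\,,\qquad N=\langle\log t-\psi(1+p)\rangle\,.
\end{equation}
The sign of such an integral can be read from the zeros of $Q$.

\begin{lemma}\label{positive}
Suppose that $\Omega(p)=Q(p)/\Gamma(1+p)$ is a real entire function of order at most one, with $\Omega(0)>0$. Suppose that its zeros, listed with multiplicity, are $p_+,-y_1,-y_2,\dots$, where $p_+\ge\alpha$ and $y_j\ge j\alpha$. Then $\langle Q\rangle\ge0$ for all $t,\mu>0$.
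\end{lemma}
\begin{proof}
By the Hadamard products of $\Omega$ and $1/\Gamma$, there are real $d_n$ such that $\Gamma(1+p/\alpha)\Gamma(1-p/\alpha)\Omega(p)$ equals
\[
\Omega(0)\,\Gamma(2-p/\alpha)\,\frac{1-p/p_+}{1-p/\alpha}\,\lim_{n\to\infty}e^{d_np}\prod_{j=1}^n\frac{1+p/y_j}{1+p/(j\alpha)}\,.
\]
On the imaginary axis, $\Gamma(2-p/\alpha)$ and $e^{d_np}$ are characteristic functions of probability laws. So is
\[
\frac{1\pm p/y}{1\pm p/x}=\frac xy+\Big(1-\frac xy\Big)\frac1{1\pm p/x}\qquad(y\ge x>0)\,.
\]
The whole expression is therefore positive definite. It is continuous and integrable, so its Fourier transform \eqref{bracket} is nonnegative.
\end{proof}

\begin{proposition}\label{base}
Every finite sum $R=\sum_j b_j(\lambda+\mu_j)^{-2}$ with $b_j,\mu_j>0$ is good.
\end{proposition}
\begin{proof}
Fix $c$, and write $u=u_c$ and $\varepsilon=\varepsilon(t)=\log t-c-\psi(1-\alpha)$. The interval in (b) is the one where $\varepsilon<\varepsilon^*$. We claim that
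\begin{align}
u&\le0&&\text{if }\varepsilon\le0\,,\label{one}\\
u&\ge0&&\text{if }\varepsilon\ge\Delta\,,\label{two}\\
\varepsilon\,(tu'+\alpha u)-u&\ge0&&\text{if }0<\varepsilon<\varepsilon^*\,.\label{three}
\end{align}
These inequalities are linear in $R$, so it suffices to prove them for $R=(\lambda+\mu)^{-2}$.

The function $u$ is the convolution of
\[
t^{-\alpha}\varepsilon(t)/\Gamma(1-\alpha)\div-(\log s+c)\,s^{\alpha-1}
\]
with the nonnegative function whose LT is $R(s^\alpha)$. This gives \eqref{one}.

Put $D(p)=\psi(1+p)-\psi(1-\alpha)$ and $P=p+\alpha$. By Eq.\eqref{KNmellin}, $u=\langle\varepsilon-D\rangle$. The function $D$ has positive imaginary part in the upper half-plane and simple poles at $-1,-2,\dots$, which cancel the zeros of $1/\Gamma(1+p)$. It increases from $-\infty$ to $\infty$ on $(-1,\infty)$ and on each interval $(-j-1,-j)$, $j\ge1$. So $\varepsilon-D$ has one simple zero in each of these intervals and no other zeros. If $\varepsilon\ge\Delta=D(\alpha)$, the largest zero is at least $\alpha$ and $\varepsilon-D(0)>0$. Lemma \ref{positive} gives \eqref{two}.

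Since $tu'=\langle p(\varepsilon-D)+1\rangle$, the left side of \eqref{three} is $\langle Q\rangle$, where
\[
Q=\varepsilon^2P+(1-\varepsilon P)D=(1-\varepsilon P)B\,,\qquad B=D-\varepsilon+\frac{\varepsilon}{1-\varepsilon P}\,.
\]
The function $B$ also has positive imaginary part in the upper half-plane. It has one further pole, at $p_0=1/\varepsilon-\alpha>-\alpha$, where $Q(p_0)=\varepsilon>0$. Hence the zeros of $Q/\Gamma(1+p)$ are real and simple. There is one zero $p_+$ in $(p_0,\infty)$. There is one in $(-1,p_0)$, namely $-y_1=-\alpha$. For each $j\ge2$ there is one zero $-y_j$ in $(-j,1-j)$.

The function $Q$ is positive on $(-\alpha,p_+)$ and negative on $(p_+,\infty)$. By \eqref{disc},
\begin{equation}\label{quadratic}
Q(\alpha)=2\alpha\Big(\varepsilon-\frac\Delta2\Big)^2+\Delta\Big(1-\frac{\alpha\Delta}2\Big)\ge0\,.
\end{equation}
So $p_+\ge\alpha$ and $Q(0)>0$. Next, $y_j>j-1\ge j\alpha$ for $j\ge3$, and also for $j=2$ if $\alpha\le1/2$. If $\alpha>1/2$, then $-2\alpha\in(-2,-1)$ and
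\[
B(-2\alpha)=\big[\psi(2-2\alpha)-\psi(1-\alpha)\big]+(\varepsilon^*-\varepsilon)+\frac{\varepsilon}{1+\alpha\varepsilon}>0\,.
\]
As $B$ increases on that interval, $y_2>2\alpha$ in this case too. Lemma \ref{positive} gives \eqref{three}.

We return to the finite sum. By \eqref{three}, $t^\alpha u/\varepsilon$ is nondecreasing where $0<\varepsilon<\varepsilon^*$. There the function $t^{1-2\alpha}\varepsilon$ is positive and increasing. Together with \eqref{one}, this proves (b).

If (a) failed, there would be $c$ and $t_1<t_2$ with $u_c(t_1)>0>u_c(t_2)$. By \eqref{two} we would have $\varepsilon(t_2)<\Delta<\varepsilon^*$, which contradicts (b).
\end{proof}

\section*{The single crossover on an arbitrary tree}

Property (b) controls $v$ at the times where $\log t-v(t)<\ell$. At all other times we shall use the fact that $t^{1-\alpha}K$ increases.

\begin{lemma}\label{slope}
Let $R$ be any nonzero completely monotone function. If $(t^{1-\alpha}K)'\le0$ at a time $t$, then $\log t-v(t)<\ell$.
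\end{lemma}
\begin{proof}
We may assume $\alpha>1/2$. Kanter's representation \cite{Kanter}, see also \cite[Eq.(3.1)]{Simon14}, states that $\int_x^\infty M_\alpha$ is a mixture of the functions $\exp(-Ax^{1/(1-\alpha)})$, $A>0$. Since $\alpha/(1-\alpha)\le2$, for $\tau>0$ the function $F(t)=\int_{\tau t^{-\alpha}}^\infty M_\alpha$ is completely monotone in the variable $t^{-2}$. The kernel in Eq.\eqref{efros} equals $tF'(t)/(\alpha\tau)$ for $\tau>0$, and $t^{-\alpha}/\Gamma(1-\alpha)$ for $\tau=0$. Therefore
\[
K(t)=t^{-2}\varphi(t^{-2})
\]
with $\varphi$ completely monotone, and in particular log-convex.

At the given time, $tK'/K\le\alpha-1\le-1/3$. This means that $-z\varphi'(z)/\varphi(z)\le\xi:=5/6$ at $z=t^{-2}$. By log-convexity,
\begin{equation}\label{lower}
K(t/r)\ge K(t)\,r^2e^{-\xi(r^2-1)}\qquad(r\ge1)\,.
\end{equation}
Let $\gamma$ be Euler's constant. From $\log t+\gamma\div-(\log s)/s$ we obtain
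\[
N(t)=\frac d{dt}\big[(\log+\gamma)*K\big](t)=(\log t+\gamma)K(t)-\int_0^t\frac{K(t)-K(y)}{t-y}\,dy\,.
\]
We put $y=t/r$, use \eqref{lower}, and then put $z=r^2-1$:
\begin{align*}
\log t-v(t)&\le-\gamma+\int_1^\infty\frac{1-r^2e^{-\xi(r^2-1)}}{r(r-1)}\,dr\\
&=-\gamma+\int_0^\infty\Big(\frac1z+\frac1{2(1+\sqrt{1+z})}\Big)\Big(\frac1{1+z}-e^{-\xi z}\Big)dz\\
&=\log(2\xi)-\int_0^\infty\frac{e^{-\xi z}\,dz}{2(1+\sqrt{1+z})}\,.
\end{align*}
In the last step we used
\[
\int_0^\infty\Big(\frac1{1+z}-e^{-\xi z}\Big)\frac{dz}z=\gamma+\log\xi\,,\qquad\int_1^\infty\frac{dr}{r(r+1)}=\log2\,.
\]
The function $1/(1+\sqrt{1+z})$ is convex. By Jensen's inequality the remaining integral is at least $0.6/(1+\sqrt{2.2})>0.24$. Hence
\[
\log t-v(t)<\log(5/3)-0.24<0.28\,.
\]
On the other hand, \eqref{disc} and $1/2<\alpha<13/20$ give
\[
\ell\ge\psi(1+\alpha)+\frac{2-3\alpha}{\alpha(2\alpha-1)}>\psi(3/2)+\frac{10}{39}>0.29\,,
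\]
because $\psi(3/2)=2-\gamma-2\log2>0.036$.
\end{proof}

\begin{proposition}\label{induct}
If $R$ is good and $b,\mu>0$, then
\[
R^\sharp(\lambda)=\Big(1+\frac b{\lambda+\mu}\Big)R(\lambda)
\]
is good.
\end{proposition}
\begin{proof}
The functions attached to $R^\sharp$ are $K^\sharp=K+f*K$ and $u_c^\sharp=u_c+f*u_c$, where
\[
f(t)=b\,t^{\alpha-1}E_{\alpha,\alpha}(-\mu t^\alpha)\div\frac b{s^\alpha+\mu}\,.
\]
The Mittag-Leffler function $E_{\alpha,\alpha}(-x)=\alpha\int_0^\infty\tau e^{-x\tau}M_\alpha(\tau)\,d\tau$ is positive and decreasing. Since $t/(t-y)$ also decreases in $t$,
\begin{equation}\label{kernel}
t\mapsto t^{1-\alpha}f(t-y)\quad\text{decreases on }(y,\infty)\,,\quad\text{for each }y\ge0\,.
\end{equation}
For $z\ge0$, let $J_z(t)=0$ if $t\le z$, and
\[
J_z(t)=t^{1-\alpha}\int_z^tf(t-y)\,y^{\alpha-1}dy\qquad\text{if }t>z\,.
\]
Partial fractions in the LT give $J_0(t)=(b/\mu)\big[1-\Gamma(\alpha)E_{\alpha,\alpha}(-\mu t^\alpha)\big]$, which increases. By \eqref{kernel}, $J_0-J_z$ is nonincreasing for $t>z$. As $J_z\ge0$, every $J_z$ is nondecreasing on $(0,\infty)$.

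\emph{Property {\rm(b)}.} Fix $c$ and put $t^*=e^{c+\ell}$. By (b) for $R$, there are $t_0\in[0,t^*]$ and a measure $\nu\ge0$ on $[t_0,t^*)$ such that $u_c\le0$ on $(0,t_0)$ and $u_c(y)=y^{\alpha-1}\nu([t_0,y])$ on $(t_0,t^*)$. Then $u_c^\sharp\le0$ up to $t_0$, while for $t_0<t<t^*$
\[
t^{1-\alpha}u_c^\sharp(t)=t^{1-\alpha}u_c(t)+\int_0^{t_0}t^{1-\alpha}f(t-y)\,u_c(y)\,dy+\int J_z(t)\,\nu(dz)\,.
\]
Each of the three terms is nondecreasing in $t$. This proves (b) for $R^\sharp$.

\emph{Property {\rm(a)}.} Suppose that $(v^\sharp)'(t_1)<0$, and let $c=v^\sharp(t_1)$. Then $u_c^\sharp$ is positive just before $t_1$ and vanishes at $t_1$. By (b) for $R^\sharp$, this forces $\log t_1-v^\sharp(t_1)\ge\ell$. By Lemma \ref{slope}, $t^{1-\alpha}K^\sharp$ has positive derivative at $t_1$. With \eqref{kernel} we obtain, for $t$ slightly larger than $t_1$,
\[
\frac{f(t-y)}{K^\sharp(t)}\le\frac{f(t_1-y)}{K^\sharp(t_1)}\qquad\text{for all }0<y<t_1\,.
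\]
Let $u=N-v(t_1)K$. By (a) for $R$, we have $u\le0$ before $t_1$ and $u\ge0$ after $t_1$. So for these $t$,
\begin{align*}
v^\sharp(t)-v(t_1)&=\frac{(u+f*u)(t)}{K^\sharp(t)}\ge\int_0^{t_1}\frac{f(t-y)}{K^\sharp(t)}\,u(y)\,dy\\
&\ge\int_0^{t_1}\frac{f(t_1-y)}{K^\sharp(t_1)}\,u(y)\,dy=v^\sharp(t_1)-v(t_1)\,.
\end{align*}
This contradicts $(v^\sharp)'(t_1)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(i)}]
Let $\Phi$ be admissible and $R=-\Phi'=\Psi'\Phi$. Suppose first that $\Psi=\sum_jb_j\lambda/(\lambda+\mu_j)$ is a finite sum. Up to a positive constant,
\[
R(\lambda)=\lim_{n\to\infty}\Big(\sum_j\frac{b_j\mu_j}{(\lambda+\mu_j)^2}\Big)\prod_j\Big(1+\frac{b_j\mu_j/n}{\lambda+\mu_j}\Big)^n\,.
\]
Each function under the limit is good, by Propositions \ref{base} and \ref{induct}. By \eqref{cont}, $v$ is nondecreasing.

Every $\Psi$ of the form \eqref{CBF} is a pointwise limit of such finite sums, and the derivatives converge by concavity. A second use of \eqref{cont} shows that $v_\alpha$ is nondecreasing for every admissible $\Phi$ and every $\alpha\le\alpha_c$. Lemmas \ref{adm} and \ref{reduce} complete the proof.
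\end{proof}

\section*{Response to injected current above the critical order}

We now prove Theorem \ref{main}(ii). Fix $\alpha\in(\alpha_c,1)$. Take a cylinder of length $L$ with $r_i=c_m=r_m=1$, and a soma with $C=G=1$ at one end. Current is injected, and the potential recorded, at the other end. With $w=\sqrt{1+\lambda}$, the transfer function is
\[
\Phi_L(\lambda)=\frac{1+w\tanh Lw}{w\,(w+\tanh Lw)}=\frac{\tanh Lw}{w}+\frac1{(w^2+w\tanh Lw)\cosh^2Lw}\,.
\]
Put $\Lambda=L^{-3/2}$ and let $L\to0$. At the point $\Lambda\lambda$ we have $Lw=O(L^{1/4})$, and Taylor expansion gives
\[
\Lambda\big[\Phi_L(\Lambda\lambda)-L\big]\longrightarrow-\frac\lambda3+\frac1\lambda\qquad(\lambda>0)\,.
\]
These functions are convex, so their derivatives converge too:
\begin{equation}\label{limit}
-\Lambda^2\Phi_L'(\Lambda\lambda)\longrightarrow R(\lambda)=\frac13+\frac1{\lambda^2}\,.
\end{equation}
For this $R$ we have $K=At^{-\alpha}+Bt^\alpha$ with constants $A,B>0$, and
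\[
v(t)=\log t-\psi(1-\alpha)-\Delta\,\frac{Bt^{2\alpha}}{A+Bt^{2\alpha}}\,.
\]
This function tends to $-\infty$ at $0$ and to $\infty$ at $\infty$. Where $Bt^{2\alpha}=A$, it satisfies
\[
tv'=1-\alpha\Delta/2<0\,,
\]
by \eqref{disc}. So for some $c$ the function $v-c$ takes alternating signs at four increasing times.

Replacing $R(\lambda)$ by a positive multiple of $R(k^\alpha\lambda)$ replaces $v(t)$ by $v(t/k)+\log k$. By \eqref{cont} and \eqref{limit}, we can therefore fix a small $L$ and a real $c$ such that the function $u_c$ attached to $-\Phi_L'$ takes alternating signs at four times. Put $\kappa_\beta=e^{c(\beta-\alpha)/\alpha}$. By Eq.\eqref{sens},
\[
\frac{\partial}{\partial\beta}\,\H_\beta(T/\kappa_\beta)\Big|_{\beta=\alpha}=N(T)-cK(T)=u_c(T)\,.
\]
Hence $\H_\beta(T/\kappa_\beta)-\H_\alpha(T)$ takes alternating signs at the same four times for all $\beta>\alpha$ close to $\alpha$. \qed

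\section*{The Green functions of the uniform cable}

It remains to prove Theorem \ref{unif}. With $w=\sqrt{1+\lambda}$, the transfer functions of \cite{VCM} are $e^{-Xw}$ for the Signalling Problem and $e^{-Xw}/w$ for injected current. The corresponding functions $R=-\Phi'$ are
\begin{equation}\label{Runif}
\frac{X}{2w}\,e^{-Xw}\qquad\text{and}\qquad\frac{1+Xw}{2w^3}\,e^{-Xw}\,.
\end{equation}
Now $\Phi(s^\alpha)$ and $R(s^\alpha)$ are analytic off the negative axis and decay faster than any power in $|\arg s|\le3\pi/4$. So Eq.\eqref{sens} and Lemma \ref{reduce} extend to order $1$. Moreover $K$, $N$ and all their derivatives tend to zero as $t\to0$. They also do so as $t\to\infty$, as one sees by inverting along the rays $\arg s=\pm3\pi/4$.

We count sign changes with a variant of the argument in \cite{Simon15,Kwasnicki}.

\begin{lemma}\label{descartes}
Let $k$ be smooth on $(0,\infty)$, with LT
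\begin{equation}\label{ggc}
\widetilde k(s)=\widetilde k(1)\exp\int_0^\infty\Big(\frac1{s+r}-\frac1{1+r}\Big)U(r)\,dr\,,\qquad\widetilde k(1)>0\,.
\end{equation}
Suppose that $U$ is continuous, nondecreasing and unbounded, with $0\le U(0+)<1$. Let $Q$ be a real polynomial of degree $m$ with no negative zeros. Then $Q(d/dt)k$ changes sign at most $m$ times.
\end{lemma}
\begin{proof}
For $n>m$ we define a step function $U_n$. On the interval where $j\le U<j+1$, for $j=0,\dots,n-1$, it alternates finitely many times between $j$ and $j+1$, starting with $j$ and ending with $j+1$. From there on it equals $n$. The alternation can be chosen so that $U_n\,dr\to U\,dr$ vaguely. Define $k_n$ by Eq.\eqref{ggc} with $U_n$ in place of $U$. Since $U_n\le U+1$, we have $\widetilde k_n\to\widetilde k$ on $(0,\infty)$.

The function $\widetilde k_n$ is rational and decays like $s^{-n}$. It has a simple negative pole for each upward jump of $U_n$, and a simple negative zero for each downward jump. Each zero lies alone in a gap between two consecutive poles. Pairing it with the next pole on its right shows that $k_n\ge0$. By the continuity theorem for LTs, $k_n\to k$ in the sense of distributions.

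Exactly $n-1$ gaps contain no zero. So the residues of $Q\widetilde k_n$, in the order of the poles, change sign $n-1$ times. By Descartes' rule for exponential sums \cite[Part V, Problem 77]{PS}, $Q(d/dt)k_n$ has at most $n-1$ real zeros, counted with multiplicity. Of these, $n-1-m$ lie at $t=0$, which leaves at most $m$ in $(0,\infty)$. Testing against nonnegative functions with disjoint supports transfers the bound on sign changes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unif}]
\emph{Counting zeros.} Let first $\alpha<1$. The function $\widetilde K=s^{\alpha-1}R(s^\alpha)$ has no zeros in the cut plane. Its logarithm is $O(|s|^{1/2})$ at infinity and $O(|\log s|)$ at zero. Cauchy's formula then gives \eqref{ggc} with $\pi U(r)=-\arg\widetilde K(-r+i0)$. Here $U(0+)=1-\alpha$, and $U$ is unbounded because $X>0$. Also
\[
\pi rU'(r)=\alpha\operatorname{Im}\big[-\lambda R'(\lambda)/R(\lambda)\big]\qquad\text{at }\lambda=r^\alpha e^{i\pi\alpha}\,.
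\]
In the two cases of \eqref{Runif}, the expression in brackets is
\[
\frac{\lambda}{2(1+\lambda)}+\frac{X\lambda}{2w}\qquad\text{and}\qquad\frac{3\lambda}{2(1+\lambda)}+\frac{X^2\lambda}{2(1+Xw)}\,.
\]
Both are complete Bernstein functions, so $U'\ge0$.

With $s_0=e^{-c}$ we have
\[
\widetilde u_c=(s_0-s)\,\widetilde k\,,\qquad\widetilde k=\frac{\log(s/s_0)}{s-s_0}\,\widetilde K\,.
\]
The new factor adds $1-\pi^{-1}\arg(\log(r/s_0)+i\pi)$ to $U$, and this term increases from $0$ to $1$. Lemma \ref{descartes} therefore applies to both $K$ and $k$. It shows that $K^{(m)}$ changes sign at most $m$ times, and $u_c^{(m)}$ at most $m+1$ times. These bounds pass to the limit $\alpha=1$.

All these functions are analytic and vanish at both ends of $(0,\infty)$. By Rolle's theorem,
\begin{equation}\label{count}
\text{$K'$ and $u_c$ have at most one zero each, and $u_c'$ at most two.}
\end{equation}

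\emph{The step responses.} Since $\widetilde u_c(s_0)=0$, the function $u_c$ changes sign at some time $t_c$. The change is from negative to positive. Otherwise $e^{st_c}\widetilde u_c(s)$ would increase in $s$, whereas $\widetilde u_c<0$ for $s>s_0$. As this holds for every $c$, the function $v$ increases, and Lemma \ref{reduce} gives the first assertion.

In fact $v'>0$. If $v'(t_c)=0$, then $u_c'$ would vanish at $t_c$ and at a point on each side of it, contrary to \eqref{count}.

\emph{The Green functions.} Let $t_m$ be the zero of $K'$. For every $c$,
\begin{equation}\label{peak}
u_c'(t_m)=N'(t_m)=v'(t_m)K(t_m)>0\,.
\end{equation}
The function $u_c$ is negative near $0$ and positive near $\infty$, and tends to zero at both ends. So $u_c'$ has a zero on each side of $t_m$, and exactly one on each side by \eqref{count}. Thus $N'/K'$ is injective on $(0,t_m)$ and on $(t_m,\infty)$. By \eqref{peak} it tends to $+\infty$ as $t\uparrow t_m$ and to $-\infty$ as $t\downarrow t_m$. It therefore increases strictly on both intervals.

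Now let the order $a$ vary in $[\alpha,\beta]$, and put $q_a(x)=e^x\G_a(e^x)$. By Eq.\eqref{sens}, with $t=e^x$,
\[
q_a=aK_a\,,\qquad\partial_xq_a=a\,tK_a'\,,\qquad\partial_aq_a=tN_a'\,.
\]
So $q_a$ has a single peak, whose height increases strictly with $a$ by \eqref{peak}. For $0<\eta<\max q_a$, let $x_a^-(\eta)<x_a^+(\eta)$ be the two solutions of $q_a(x)=\eta$. Implicit differentiation gives, for $0<\eta<\max q_\alpha$,
\[
x_\alpha^\pm(\eta)-x_\beta^\pm(\eta)=\int_\alpha^\beta\frac{N_a'}{K_a'}\big(e^{x_a^\pm(\eta)}\big)\,\frac{da}a\,.
\]
This increases strictly with $\eta$ for the lower sign and decreases strictly for the upper sign.

It follows that the two continuous functions
\[
d^\pm(x)=x-x_\beta^\pm(q_\alpha(x))
\]
increase strictly on $\mathbb R$. The last formula covers $d^-$ to the left of the peak of $q_\alpha$, and $d^+$ to its right. In the other two cases the subtracted term decreases in $x$.

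Put $x=\log(T/\kappa_1)$ and $d=\log(\kappa_2/\kappa_1)$. The difference in the theorem, multiplied by $T$, is $q_\alpha(x)-q_\beta(x-d)$. It vanishes only where $d^+(x)=d$ or $d^-(x)=d$, hence at most twice. It is negative exactly where $d^+(x)<d<d^-(x)$, which is an interval.

Finally, the LT of the difference is $\Phi((\kappa_1s)^\alpha)-\Phi((\kappa_2s)^\beta)$. This vanishes at $s=0$ and at one positive point. A nonzero integrable function with at most one sign change has a LT with at most one zero in $[0,\infty)$. So there are two sign changes, and the signs are as stated.
\end{proof}

\section*{Conclusions}

The earlier arrival and longer duration observed in \cite{VCM} hold exactly for the uniform semi-infinite cable, for all orders, positive distances and time constants. For step responses they hold on every tree as long as both orders are at most $\alpha_c$. In this range the ratio of two latencies $T_\alpha(h_2)/T_\alpha(h_1)$, with $h_1<h_2$, decreases strictly with $\alpha$. Since the time constant cancels from it, this ratio measures the order on any known morphology.

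Above $\alpha_c$ the morphology matters. In the example, the slow tail of the charging cylinder competes with the onset of the charging soma, and this is enough to reverse the crossover. We have not determined which individual pairs with $\beta>\alpha_c$ keep a single crossover on all trees.

Only the admissibility of $\Phi$ was used in Theorem \ref{main}(i), so the result also applies to subdiffusion in any dimension. Let $\mathcal A$ be a positive definite self-adjoint operator, and let $\kappa^\alpha\partial_T^\alpha y=-\mathcal Ay$ with $y(0)=y_0\ne0$. Then $\|y_0\|^2-(y(T),y_0)$ is the step response of the bounded nonconstant Stieltjes function $\Phi(\lambda)=(\mathcal A(\mathcal A+\lambda)^{-1}y_0,y_0)$. Hence the relaxation curves $(y(T),y_0)$ of two different orders in $(0,\alpha_c]$ cross exactly once in $T>0$. If $\mathcal A$ and $y_0$ are known, two values of such a curve at distinct positive times determine $\alpha\in(0,\alpha_c]$ and $\kappa$.

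\begin{thebibliography}{16}

\bibitem{Alimov}
Alimov, S. and Ashurov, R. (2020).
\newblock Inverse problem of determining an order of the Caputo time-fractional derivative for a subdiffusion equation.
\newblock {\em Journal of Inverse and Ill-Posed Problems}, {\bf 28}, pp. 651--658.

\bibitem{AY}
Ashurov, R. and Yamamoto, M. (2026).
\newblock Uniqueness for an inverse problem of determining order and temporal factor of the source for time-fractional evolution equations.
\newblock arXiv:2606.31113.

\bibitem{Hatano}
Hatano, Y., Nakagawa, J., Wang, S. and Yamamoto, M. (2013).
\newblock Determination of order in fractional diffusion equation.
\newblock {\em Journal of Math-for-Industry}, {\bf 5A}, pp. 51--57.

\bibitem{Henry}
Henry, B., Langlands, T. and Wearne, S. (2008).
\newblock Fractional cable models for spiny neuronal dendrites.
\newblock {\em Physical Review Letters}, {\bf 100}, 128103.

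\bibitem{Kanter}
Kanter, M. (1975).
\newblock Stable densities under change of scale and total variation inequalities.
\newblock {\em Annals of Probability}, {\bf 3}, pp. 697--707.

\bibitem{Kent}
Kent, J.T. (1982).
\newblock The spectral decomposition of a diffusion hitting time.
\newblock {\em Annals of Probability}, {\bf 10}, pp. 207--219.

\bibitem{Kwasnicki}
Kwa\'snicki, M. (2020).
\newblock A new class of bell-shaped functions.
\newblock {\em Transactions of the American Mathematical Society}, {\bf 373}, pp. 2255--2280. arXiv:1710.11023.

\bibitem{LLY}
Li, Z., Liu, Y. and Yamamoto, M. (2019).
\newblock Inverse problems of determining parameters of the fractional partial differential equations.
\newblock arXiv:1904.05502.

\bibitem{Mainardi}
Mainardi, F. (2010).
\newblock {\em Fractional Calculus and Waves in Linear Viscoelasticity}.
\newblock Imperial College Press, London.

\bibitem{PS}
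P\'olya, G. and Szeg\"o, G. (1976).
\newblock {\em Problems and Theorems in Analysis II}.
\newblock Springer, Berlin.

\bibitem{Santamaria}
Santamaria, F., Wils, S., De Schutter, E. and Augustine, G.J. (2006).
\newblock Anomalous diffusion in Purkinje cell dendrites caused by spines.
\newblock {\em Neuron}, {\bf 52}, pp. 635--648.

\bibitem{SSV}
Schilling, R.L., Song, R. and Vondra\v{c}ek, Z. (2012).
\newblock {\em Bernstein Functions: Theory and Applications}.
\newblock De Gruyter, Berlin, 2nd edition.

\bibitem{Simon14}
Simon, T. (2014).
\newblock Comparing Fr\'echet and positive stable laws.
\newblock {\em Electronic Journal of Probability}, {\bf 19}(16), pp. 1--25. arXiv:1310.1888.

\bibitem{Simon15}
Simon, T. (2015).
\newblock Positive stable densities and the bell-shape.
\newblock {\em Proceedings of the American Mathematical Society}, {\bf 143}, pp. 885--895.

\bibitem{Tok}
Tokmagambetov, N. (2026).
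\newblock Late-time fractional-order identification in Caputo diffusion equation.
\newblock arXiv:2607.01898.

\bibitem{VCM}
Vitali, S., Castellani, G. and Mainardi, F. (2017).
\newblock Time fractional cable equation and applications in neurophysiology.
\newblock {\em Chaos, Solitons and Fractals}, {\bf 102}, pp. 467--472. arXiv:1702.05339.

\end{thebibliography}
\end{document}
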